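# Estimating One Boundary with Ever Denser Sensor Networks: Summability Laws for Error and Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The known limits for boundary estimation with $n$ sensors, $\mathrm{MSE}\sim1/\sqrt n$ and $\mathrm{MSE}\sim1/\mathrm{Energy}$, concern a worst-case boundary that changes with $n$. We ask what happens when the boundary is fixed and the network becomes denser. Consider a two-valued field on the unit square whose boundary meets $O(m)$ squares of side $1/m$. It is observed in Gaussian noise by $n=4^j$ sensors, one placed independently and uniformly in each grid cell. Error is integrated over the square, and energy is the expected number of bits sent out of the network. We give a single tree-pruning estimator such that, for every such field,
$$\sum_j(\sqrt n\,\mathrm{MSE})^4<\infty\qquad\text{and}\qquad\sum_j(\mathrm{MSE}\times\mathrm{Energy})^2<\infty .$$
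No scheme can lower either exponent, even for Lipschitz boundaries. For rougher sets, the rate $1/\sqrt n$ first becomes unavoidable at all large densities when the box counts may reach order $m(\log m)^{1/4}$. We prove versions of these results in every dimension $d\ge2$. The upper bounds rest on an exact multiscale formula for the perimeter of a set.

## 1 Introduction

Nowak and Mitra [1] study a network that senses two homogeneous regions and reports the curve between them. They assume that the curve meets $O(m)$ squares of side $1/m$, as a Lipschitz graph does. They call the minimax rate $1/\sqrt n$ a speed limit, derive the trade-off $\mathrm{MSE}\sim1/\mathrm{Energy}$, and approach both by pruning a recursive dyadic partition (RDP).

They read the trade-off as describing what happens when node density grows, and their simulations observe one phenomenon with $4^j$ sensors for increasing $j$. A minimax bound does not cover this situation, because it may choose a new boundary for each $j$. Is there any *one* boundary that holds the network to the speed limit?

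With random sensor placement there is none. A boundary is hard to estimate at a given density only if it bends at the corresponding scale. Bending uses up length, and the available length must be shared among all scales.

We determine the resulting law. In the plane, the usual guarantee bounds the largest of the numbers $\sqrt n\,\mathrm{MSE}$ by the box-counting constant. We bound their $\ell^4$ norm by the same constant. Conversely, against any scheme and any $\ell^4$ sequence, there is a Lipschitz boundary whose normalized errors eventually dominate that sequence. In particular, for each fixed boundary in the class of [1],
$$\mathrm{MSE}=o\big(n^{-1/2}(\log n)^{-1/4}\big),\qquad \mathrm{MSE}\times\mathrm{Energy}=o\big((\log n)^{-1/2}\big)$$
along a set of indices $j$ of density one. Neither power of the logarithm can be raised.

### 1.1 Related Work

The minimax theory is developed by Korostelev and Tsybakov [2]. Donoho's wedgelets [3], the dyadic trees of Scott and Nowak [4], and recent neural estimators [5] attain or approach worst-case rates over classes of boundaries.

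Rates for a fixed target have been studied in nonparametric regression. Brown, Low and Zhao [6] show that superefficiency can occur at every parameter point. Antos, Györfi and Kohler [7] prove lower bounds for a fixed function along subsequences of sample sizes. We know of no earlier result that determines which rates a fixed boundary can force at all large densities.

That length controls a sum of squared deviations from flatness is the idea of Jones's traveling salesman theorem [8]. Dorronsoro's theorem [9] gives such an estimate for Lipschitz graphs. Higher-dimensional theories appear in [10, 11], and Donoho and Huo [12] discuss the connection with multiscale image analysis.

We need an estimate for arbitrary regions, with no connectedness or regularity, and we prove one directly. The calculation uses the heat-flow method of Bakry and Ledoux [13]. Our measure of flatness is the barycenter deficit used in Gaussian isoperimetric stability [14, 15].

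Our estimator predicts each wedge from its parent. This device comes from multiscale wedgelet models [16] and surflet coding [17]. The oracle inequality is a standard form of Barron's complexity regularization [18].

## 2 Problem Formulation and Approach

Fix $d\ge2$ and put
$$q=\frac{2d}{d-1},$$
so that $q=4$ in the plane. The field $\theta^*$ on $[0,1]^d$ equals $\mu_1$ on a Borel set $\Omega\subset[0,1]^d$ and $\mu_0$ elsewhere. The set and the levels $\mu_0,\mu_1\in[-1,1]$ are unknown.

At density $j\ge1$ there are $n=2^{dj}$ sensors, which measure
$$Y_i=\theta^*(X_i)+\sigma Z_i .$$
The $Z_i$ are independent standard Gaussians, and $\sigma\ge0$ is known. The known positions $X_i\in[0,1)^d$ are independent of each other and of the noise, and satisfy
$$\sum_{i=1}^n\Pr(X_i\in A)=n|A|\quad\text{for every Borel }A\subset[0,1]^d. \tag{1}$$
This covers one uniformly placed sensor per grid cell, and also independent uniform deployment. Randomness matters here: on a fixed lattice, all horizontal boundaries between two adjacent rows produce the same data.

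A *scheme* specifies, for each $j$, how the data are mapped to a nonempty binary message and how the destination maps that message to a function $\hat\theta$. The destination may know the positions, and the two ends may share independent randomness. Write
$$\mathrm{MSE}_j=E\int_{[0,1]^d}(\hat\theta-\theta^*)^2,\qquad \mathcal E_j=E[\text{message length}].$$
Thus $\mathcal E_j$ is the out-of-network cost of [1].

Let $\mathcal B_l$ be the set of dyadic cubes of side $2^{-l}$ in the unit cube whose closures meet $\partial\Omega$, the boundary in $\mathbb R^d$. Put
$$L_J=\max\Big\{1,\ \max_{0\le l\le J}2^{-l(d-1)}\#\mathcal B_l\Big\}.$$
The box-counting hypothesis used in [1] is $\sup_JL_J<\infty$.

Our estimator cuts each leaf of an RDP by a hyperplane. The gain we seek is a small power of $\log n$, so we cannot afford $\log n$ bits per leaf. We therefore code each cut relative to the cut one level above it.

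A *wedge tree* is a pruned RDP in which every node $Q$ carries a label $w_Q=(u_0,u)\in\mathbb Z\times\mathbb Z^d$. Let $x_Q$ be the lowest corner of $Q$ and $h_Q$ its side. The *region* of the tree is the union, over leaves, of
$$\{x\in Q:\ u_0+u\cdot(x-x_Q)/h_Q>0\}.$$
A child $Q'$ has corner $x_Q+\omega h_{Q'}$ with $\omega\in\{0,1\}^d$. Its *predicted label* is $(2u_0+u\cdot\omega,\ u)$, which describes the parent's cut in the child's coordinates. The prediction at the root is zero. The *innovation* $v_Q$ is the shorter of two vectors: $w_Q$, and $w_Q$ minus its prediction.

Encode the nodes in depth-first order. One bit says whether the node is a leaf, one bit says which kind of innovation is used, and an Elias code gives the entries of $v_Q$. A node costs $O(\log(2+|v_Q|))$ bits.

A *model* $\theta$ consists of a wedge tree of depth at most $j$, with label entries bounded by $n^2$, and two values in $n^{-1}\mathbb Z\cap[-1,1]$. It takes one value on the region and the other off it. Let $\ell(\theta)$ be its code length, including $O(\log n)$ bits for the two values. The code is prefix-free, so $\sum_\theta2^{-\ell(\theta)}\le1$. The network transmits
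$$\hat\theta=\arg\min_\theta\ \sum_{i=1}^n(Y_i-\theta(X_i))^2+\lambda\,\ell(\theta),\qquad\lambda=8(\sigma^2+1). \tag{2}$$

For fixed values, each term of (2) involves only one node and its parent. A bottom-up pass that keeps a table indexed by labels therefore solves (2) in $n^{O(d)}$ operations. The estimator uses no knowledge of $L_J$.

## 3 Upper Bounds on Achievable Accuracy

All proofs not given in the text are in the Appendix. We start with a bound that controls error and message length together. Here $\|\cdot\|$ is the norm of $L^2([0,1]^d)$.

**Lemma 1.** *The estimator (2) satisfies*
$$\frac n4\,\mathrm{MSE}_j+\frac\lambda2\,\mathcal E_j\le\min_\theta\big\{n\|\theta-\theta^*\|^2+\lambda\ell(\theta)\big\}.$$

To use it we must know how well hyperplanes fit the boundary at each scale. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For a location $x$ and a scale $r>0$, put $A_{x,r}=\{z:x+rz\in\Omega\}$ and
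$$\delta(x,r)=\min_H\int_{A_{x,r}\triangle H}\operatorname{dist}(z,\partial H)\,d\gamma(z),$$
where $H$ ranges over half-spaces. Also put
$$p=\gamma(A_{x,r}),\qquad b=\int_{A_{x,r}}z\,d\gamma(z),\qquad I(p)=\varphi(\Phi^{-1}(p)),$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be a bounded Borel set of positive volume, with De Giorgi perimeter $\operatorname{Per}(\Omega)\in(0,\infty]$. Then $\delta=I(p)-|b|$ and*
$$\operatorname{Per}(\Omega)=\int_0^\infty\!\!\int_{\mathbb R^d}\delta(x,r)\Big(1+\frac{|b|}{I(p)}\Big)\,dx\,\frac{dr}{r^2}.$$
*In particular, $\iint\delta\,dx\,dr/r^2$ lies between $\frac12\operatorname{Per}(\Omega)$ and $\operatorname{Per}(\Omega)$.*

The volume misclassified by the best half-space is $O(\sqrt\delta)$ in local units. Theorem 1 therefore makes the fitting errors square summable over scales. The same errors control the innovations, so on average a node needs only a bounded number of bits.

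**Lemma 2.** *For every Borel $\Omega\subset[0,1]^d$ and every $J\ge1$, there are $\epsilon_0,\dots,\epsilon_J>0$ with $\sum_l\epsilon_l^2\le C$ and the following property. For each $l\le J$, some wedge tree of depth at most $l$, with label entries bounded by $(\sqrt d+2)2^l$, uses at most $CL_J2^{l(d-1)}$ bits and has a region that differs from $\Omega$ by volume at most $CL_J\epsilon_l2^{-l}$. The constant $C$ depends only on $d$.*

Balancing $\epsilon_l2^{-l}$ against $2^{l(d-1)}/n$ gives an error of order $\epsilon_l^{(d-1)/d}n^{-1/d}$. This is how the exponent $2$ becomes $q$.

**Theorem 2.** *In the model of Section 2, for every Borel $\Omega\subset[0,1]^d$ and every $J\ge1$, the estimator (2) satisfies*
$$\sum_{j=1}^J\big(2^j\,\mathrm{MSE}_j\big)^q+\sum_{j=1}^J\big(2^{-j(d-1)}\mathcal E_j\big)^q\le C\,L_J^q,$$
*where $C$ depends only on $d$ and $\sigma$.*

If error is instead averaged over the sensor positions, as in [1], Theorem 2 needs only (1) and not the independence of the positions. It then also covers a rigid lattice shifted by one uniform random offset.

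## 4 Accuracy-Energy Trade-off

### 4.1 What Is Achievable

The product $\mathrm{MSE}_j\,\mathcal E_j^{1/(d-1)}$ equals $(2^j\mathrm{MSE}_j)(2^{-j(d-1)}\mathcal E_j)^{1/(d-1)}$. Theorem 2 therefore gives
$$\sum_{j=1}^J\Big(\mathrm{MSE}_j\ \mathcal E_j^{1/(d-1)}\Big)^2\le C\,L_J^q. \tag{3}$$

Suppose that $\sup_JL_J<\infty$. Then $n^{1/d}\mathrm{MSE}_j$ and $\mathrm{MSE}_j\,\mathcal E_j^{1/(d-1)}$ both tend to zero. Moreover, if $s_j\ge0$ is summable, Kronecker's lemma gives $J^{-1}\sum_{j\le J}js_j\to0$, so $js_j\to0$ along a set of density one. This yields the logarithmic rates stated in the Introduction.

### 4.2 What Is Not Achievable

**Theorem 3.** *Fix any scheme in the model of Section 2, any $\sigma\ge0$, and any $\rho_j\ge0$ with $\sum_j\rho_j^2<\infty$. There is a 1-Lipschitz function $f:[0,1]^{d-1}\to(0,1)$ such that the field $\theta^*(x,y)=\mathbf 1\{y<f(x)\}$ satisfies*
$$2^j\,\mathrm{MSE}_j\ge\rho_j^{(d-1)/d}\quad\text{for all large }j .$$
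*If $(\rho_j)$ is nonincreasing, $f$ can be chosen so that also*
$$\mathrm{MSE}_j\ \mathcal E_j^{1/(d-1)}\ge\rho_j\quad\text{for all large }j .$$

Taking $\rho_j=j^{-1/2}/\log(j+1)$ shows that the exponents $q$ and $2$ cannot be lowered. It also shows that the logarithmic powers in the Introduction cannot be raised. Theorems 2 and 3 together give an exact test.

**Corollary.** *For a positive sequence $(\psi_j)$, the following are equivalent:*

1. *For every scheme there is a field with $\sup_JL_J<\infty$ and $\liminf_j\mathrm{MSE}_j/\psi_j>0$.*
2. $\sum_j(2^j\psi_j)^q<\infty$.

### 4.3 Rougher Boundaries

Box-counting dimension $d-1$ allows $L_J$ to grow slowly. We can say how much growth is needed before a single boundary enforces the minimax rate.

**Theorem 4.** *In the model of Section 2:*

1. *If $\liminf_JL_J/J^{1/q}=0$, the estimator (2) has $\liminf_j2^j\mathrm{MSE}_j=0$.*
2. *For every scheme there is a set $\Omega$ with $L_J=O(J^{1/q})$ such that the field $\mathbf 1_\Omega$ has $\liminf_j2^j\mathrm{MSE}_j>0$.*

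Part 1 is immediate from Theorem 2. The set in part 2 is a union of infinitely many thin layers. In the plane, the threshold is a count of order $m(\log m)^{1/4}$ squares of side $1/m$.

## 5 Conclusions and Open Problems

Under random deployment, a boundary satisfying the hypothesis of [1] can force an error comparable to the minimax rate at only boundedly many dyadic densities. The attainable error profiles obey an exact $\ell^q$ law, and the error–energy product is square summable.

Two questions remain. We have counted only the bits leaving the network, and the tables used to solve (2) are large. We do not know whether Theorem 2 can be achieved with in-network cost as low as that of [1]. Also, our lower bounds concern integrated error. We have not proved them for error measured only at the sensors.

## 6 Appendix

In Sections 6.3 and 6.4, $C$ denotes a constant depending only on $d$. In Section 6.5 it may also depend on $\sigma$.

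### 6.1 The Oracle Inequality

We prove Lemma 1. Put $t=2/\lambda=1/(4(\sigma^2+1))$. For a model $\theta$, let $\Delta=\theta-\theta^*$ and
$$U(\theta)=\sum_i\big\{\Delta(X_i)^2-2\sigma Z_i\Delta(X_i)\big\}.$$
This differs from the sum of squares in (2) by a term that does not depend on $\theta$. Since $t-2t^2\sigma^2\ge t/2$,
$$E\big[e^{-tU(\theta)}\mid X\big]\le\exp\Big\{-\frac t2\sum_i\Delta(X_i)^2\Big\}. \tag{4}$$
We have $t\Delta^2/2\le1/2$, and $e^{-s}\le1-s/2$ on $[0,1]$. Independence and (1) give $Ee^{-tU(\theta)}\le e^{-tn\|\Delta\|^2/4}$. By the Kraft inequality,
$$E\sum_\theta2^{-\ell(\theta)}\exp\Big\{\frac{tn}4\|\theta-\theta^*\|^2-tU(\theta)\Big\}\le1 .$$
Keep only the term $\hat\theta$ and apply Jensen's inequality:
$$\frac n4\mathrm{MSE}_j\le EU(\hat\theta)+\frac\lambda2\mathcal E_j .$$
For every $\theta$ we have $U(\hat\theta)+\lambda\ell(\hat\theta)\le U(\theta)+\lambda\ell(\theta)$, and $EU(\theta)=n\|\theta-\theta^*\|^2$. The lemma follows.

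For error averaged over the sensors, run the same argument conditionally on $X$, using (4) directly. Only (1) is then needed. ∎

### 6.2 The Perimeter Formula

We prove Theorem 1. Write $A=A_{x,r}$ and note that $0<p<1$. For $H=\{z:e\cdot z>c\}$ with $|e|=1$,
$$\int_{A\triangle H}|e\cdot z-c|\,d\gamma=\int(\mathbf 1_H-\mathbf 1_A)(e\cdot z-c)\,d\gamma=\varphi(c)-c(1-\Phi(c))+cp-e\cdot b .$$
This is convex in $c$ and smallest when $1-\Phi(c)=p$. Minimizing also over $e$ gives $\delta=I(p)-|b|$. In particular, $|b|\le I(p)$.

As a function of $(x,r)$, $p$ satisfies $b=r\nabla p$ and $\partial_rp=r\nabla^2p$, where $\nabla^2$ is the Laplacian in $x$. Also $I'=-\Phi^{-1}$ and $I''=-1/I$. Put $F(r)=\int I(p)\,dx$. Then
$$F'(r)=r\int I'(p)\,\nabla^2p\,dx=\frac1r\int\frac{|b|^2}{I(p)}\,dx .$$
To justify the differentiation and the integration by parts, let $r$ range over a compact subset of $(0,\infty)$. There $p$ and its derivatives have Gaussian decay in $x$. Moreover, $p$ is bounded away from $1$ and bounded below by a Gaussian, so $|I'(p)|=O(1+|x|)$.

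Consequently,
$$-\frac d{dr}\frac{F(r)}r=\frac1{r^2}\int\Big(I(p)-\frac{|b|^2}{I(p)}\Big)dx=\frac1{r^2}\int\delta\Big(1+\frac{|b|}{I(p)}\Big)dx. \tag{5}$$
It remains to find the limits of $F(r)/r$.

For large $r$, $p=O(r^{-d}e^{-|x|^2/(4r^2)})$. Since $I(p)=O(p^{1-1/(2d)})$, we get $F(r)=O(\sqrt r)$. Hence $F(r)/r\to0$ as $r\to\infty$.

For small $r$, use $F(r)/r\ge\int|\nabla p|\,dx$. Lower semicontinuity of total variation gives $\liminf_{r\to0}F(r)/r\ge\operatorname{Per}(\Omega)$.

In the other direction, the Gaussian isoperimetric inequality ([19]; see [15] for this form) states that every set $A$ of finite perimeter satisfies
$$I(\gamma(A))\le(2\pi)^{-d/2}\int_{\partial^*A}e^{-|z|^2/2}\,d\mathcal H^{d-1}(z),$$
where $\partial^*A$ is the reduced boundary. Apply it to $A_{x,r}$ and integrate over $x$. This gives $F(r)\le r\operatorname{Per}(\Omega)$. Thus $F(r)/r\to\operatorname{Per}(\Omega)$ as $r\to0$, and integrating (5) completes the proof. ∎

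### 6.3 Half-spaces for Dyadic Cubes

Put $\kappa=\sqrt d+1$ and $K=\kappa+2$. Let $B_Q$ be the ball of radius $Kh_Q$ about $x_Q$. It contains $Q$ and the ball of each child of $Q$. Fix $J$ and write $L=L_J$.

**Lemma 3.** *There are half-spaces $H_Q$ such that the numbers*
$$\beta_Q=h_Q^{-d}\,|(\Omega\triangle H_Q)\cap B_Q|,\qquad \alpha_l=L^{-1}2^{-l(d-1)}\sum_{Q\in\mathcal B_l}\beta_Q$$
*satisfy $\sum_{l=0}^J\alpha_l^2\le C$.*

*Proof.* Let $\Omega'$ be the union of the closed dyadic cubes of side $2^{-J}$ that lie in the interior of $\Omega$. Every boundary face of $\Omega'$ is a face of a cube in $\mathcal B_J$, and $\Omega\setminus\Omega'$ is covered by the closures of such cubes. Hence
$$\operatorname{Per}(\Omega')\le2dL,\qquad|\Omega\triangle\Omega'|\le L2^{-J}.$$

Suppose first that $\Omega'$ is nonempty, and define $\delta$ using $\Omega'$. The boxes $Q\times[h_Q,2h_Q)$ are disjoint, and each has measure $h_Q^{d-1}/2$ under $dx\,dr/r^2$. In each box choose a point where $\delta$ is at most its average, and call the value there $\delta_Q$. By Theorem 1,
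$$\sum_Qh_Q^{d-1}\delta_Q\le4dL .$$

Let $H$ be the minimizing half-space at the chosen point $(x,r)$, and let $A$ be the rescaled copy of $\Omega'$. The points within distance $s$ of $\partial H$ have Gaussian measure at most $s$. Thus $\gamma(A\triangle H)\le s+\delta_Q/s$ for all $s>0$, and so $\gamma(A\triangle H)\le2\sqrt{\delta_Q}$.

Put $H_Q=x+rH$. The Gaussian density with center $x$ and scale $r$ is at least $h_Q^{-d}/C$ on $B_Q$. Therefore
$$\beta'_Q:=h_Q^{-d}|(\Omega'\triangle H_Q)\cap B_Q|\le C\sqrt{\delta_Q}.$$
If $\Omega'$ is empty, take $H_Q$ disjoint from $B_Q$, so that $\beta'_Q=0$.

Define $\alpha'_l$ from the $\beta'_Q$ as $\alpha_l$ is defined from the $\beta_Q$. By Cauchy–Schwarz and $\#\mathcal B_l\le L2^{l(d-1)}$,
$$\sum_{l\le J}(\alpha'_l)^2\le L^{-1}\sum_Qh_Q^{d-1}(\beta'_Q)^2\le C .$$
The balls of one level have bounded overlap, so $\alpha_l\le\alpha'_l+C2^{l-J}$. ∎

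The next lemma converts closeness in volume into closeness of parameters.

**Lemma 4.** *Let $H=\{z:c+e\cdot z>0\}$ and $H'=\{z:c'+e'\cdot z>0\}$, with $|e|=|e'|=1$ and $|c|\le\kappa$. Then*
$$\min\{1,\ |c-c'|+|e-e'|\}\le C\,|(H\triangle H')\cap B(0,K)| .$$

*Proof.* Consider the points $z=-ce+y+te$ with $y\perp e$, $|y|\le1$ and $|t|\le1$. They lie in $B(0,K)$. Put $\nu=e\cdot e'$ and $e'_\perp=e'-\nu e$. The two affine functions are $t$ and $g(y)+\nu t$, where $g(y)=c'-c\nu+e'_\perp\cdot y$.

If $\nu<0$, then for every $y$ their signs disagree for all $t\in(0,1)$ or for all $t\in(-1,0)$. The volume is then at least $1/C$.

If $\nu\ge0$, put $G=|c'-c\nu|+|e'_\perp|$. We have $|e-e'|\le\sqrt2|e'_\perp|$ and $1-\nu\le|e'_\perp|$, so $|c-c'|+|e-e'|\le CG$. On a set of $y$ of measure at least $1/C$ we have $|g(y)|\ge G/2$. For those $y$, the signs disagree on a $t$-interval of length $\min(1,G/2)$. ∎

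### 6.4 The Cost of the Tree

We prove Lemma 2. Set
$$\epsilon_l=2^{-l}+\sum_{i=0}^l2^{-(l-i)}\alpha_i .$$
Lemma 3 and Young's convolution inequality give $\sum_{l\le J}\epsilon_l^2\le C$. Fix $l$ and put $M=\lceil1/\epsilon_l\rceil$. Then $M\le2^l$, $1/M\le\epsilon_l$ and $M\epsilon_l\le C$.

Starting at the root, split every cube in $\mathcal B_i$ for $i<l$. The resulting tree has at most $CL2^{l(d-1)}$ nodes. A node whose closure misses $\partial\Omega$ is a leaf. Label it $(\pm1,0)$, which classifies it exactly.

For each remaining node write
$$H_Q=\{x:c_Q+e_Q\cdot(x-x_Q)/h_Q>0\},\qquad|e_Q|=1 .$$
Call $Q$ *near* if $|c_Q|\le\kappa$. Label a near node by rounding the entries of $M(c_Q,e_Q)$ to integers. Label any other node $(\operatorname{sign}c_Q,0)$; this agrees with $H_Q$ on $Q$. All entries obey the required bound.

**Error.** On a near leaf, rounding changes the classification only within distance $Ch_Q/M$ of $\partial H_Q$. The total misclassified volume is therefore at most
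$$\sum_{Q\in\mathcal B_l}(\beta_Q+C/M)2^{-ld}\le CL\epsilon_l2^{-l}.$$

**Bits.** Nodes labeled $(\pm1,0)$ cost $O(1)$ bits, and the root costs $O(1+l)$ bits. Let $Q'$ be any other node. It is near, and its parent $Q$ meets $\partial\Omega$.

In the coordinates of $Q'$, the half-space $H_Q$ has parameters $(2c_Q+e_Q\cdot\omega,\ e_Q)$. Put
$$\tau=|c_{Q'}-2c_Q-e_Q\cdot\omega|+|e_{Q'}-e_Q| .$$
Both $H_Q$ and $H_{Q'}$ approximate $\Omega$ on $B_{Q'}$. Lemma 4 therefore gives
$$\min(1,\tau)\le C(\beta_Q+\beta_{Q'}).$$
There are two cases.

- If $Q$ is near, then $\tau\le C$, and $w_{Q'}$ differs from its prediction by at most $M\tau+C$.
- If $Q$ is not near, then $|2c_Q+e_Q\cdot\omega|>2\kappa-\sqrt d=\kappa+1$. Hence $\tau\ge1$ and $\beta_Q+\beta_{Q'}\ge1/C$. In this case we use $|w_{Q'}|\le CM$.

In both cases $|v_{Q'}|\le C(1+M(\beta_Q+\beta_{Q'}))$. The number of bits for $Q'$ obeys a bound of the same form. Summing over nodes, the tree uses at most
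$$CL2^{l(d-1)}+CML\sum_{i\le l}2^{i(d-1)}\alpha_i\le CL2^{l(d-1)}(1+M\epsilon_l)\le CL2^{l(d-1)}$$
bits. ∎

### 6.5 Summation over Densities

We prove Theorem 2. For $1\le j\le J$, put
$$r_j=2^j\mathrm{MSE}_j+2^{-j(d-1)}\mathcal E_j .$$
For $0\le s\le j$, take the tree of Lemma 2 with $l=j-s$, and round $\mu_0,\mu_1$ to multiples of $1/n$. This is an admissible model, because $(\sqrt d+2)2^j\le n^2$. Lemma 1 gives
$$r_j\le CL\big(2^s\epsilon_{j-s}+2^{-(d-1)s}\big)+Cj2^{-(d-1)j}. \tag{6}$$
The last term has summable $q$-th powers.

Let $D=\max(1,\max_l\epsilon_l)$, so that $D\le C$. Let $s(j)$ be the largest $s\le j$ with $\epsilon_{j-s}\le D2^{-ds}$; the value $s=0$ always qualifies. With this choice, the first term of (6) is at most $CL2^{-(d-1)s(j)}$. Since $q(d-1)=2d$, it suffices to bound $\sum_j2^{-2ds(j)}$.

The indices with $s(j)=j$ contribute a bounded amount. For any other index, put $s=s(j)$ and $l=j-s-1$. Maximality of $s$ gives $\epsilon_l>2^{-d(s+1)}$, and the pair $(l,s)$ determines $j$. These indices contribute at most
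$$\sum_{l\le J}\ \sum_{s:\,2^{-d(s+1)}<\epsilon_l}2^{-2ds}\le C\sum_{l\le J}\epsilon_l^2\le C .$$
Hence $\sum_{j\le J}r_j^q\le CL^q$. ∎

### 6.6 Random Boundaries

Put $k=d-1$ and write points as $(x,y)\in[0,1]^k\times[0,1]$. From here on, $c$ and $C$ denote positive constants depending only on $d$. A *level* is a positive multiple of $4$.

Fix a smooth function $\phi$ with $0\le\phi\le1$, compactly supported in $(0,1)^k$ and equal to $1$ on $[1/4,3/4]^k$. Take amplitudes $a_l>0$, indexed by a finite or infinite run of consecutive levels, such that
$$a_{l+4}\le4a_l,\qquad\sum_la_l^2\le\eta . \tag{7}$$
Here $\eta>0$ is a small constant depending only on $d$. Put $t_l=a_l2^{-l}$, so that $\sum_{i>l}t_i\le t_l/3$.

We build a random *sheet* $f$ from a constant function by adding bumps, level by level. Give each dyadic $k$-cube $Q$ at these levels an independent fair sign $\xi_Q$. Let $f_{<l}$ be the function built before level $l$.

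A cube $Q$ of side $2^{-l}$ is *active* if its ancestors at earlier levels of the run are active and $\sup_Q|\nabla f_{<l}|\le1/2$. On each active cube, add
$$\xi_Q\,t_l\,\phi\big(2^l(x-x_Q)\big).$$
For small $\eta$, each bump has gradient at most $1/2$. By induction, every partial sum is 1-Lipschitz, and so is the limit $f$.

Call the sheet *good* if at least half the cubes are active at every level. We claim that it is good with probability at least $1/2$.

The second derivatives of $f_{<l}$ are at most $C\sqrt\eta\,2^l$. For small $\eta$, its gradient therefore varies by at most $1/4$ on a cube of side $2^{-l}$. If $x$ first lies in an inactive cube at level $l$, it follows that $|\nabla f_{<l}(x)|>1/4$. For fixed $x$, the sequence $\nabla f_{<l}(x)$ is a martingale with second moment at most $C\eta$. By Doob's inequality, $x$ ever lies in an inactive cube with probability at most $1/4$, once $\eta$ is small. Integrating over $x$ and applying Markov's inequality proves the claim.

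To an active cube $Q$ of level $l$ attach a *block* and a *core*:
$$S=\{(x,y):x\in Q,\ |y-f_{<l}(x)|\le2t_l\},$$
$$S^0=\{(x,y):x\in x_Q+2^{-l}[\tfrac14,\tfrac34]^k,\ |y-f_{<l}(x)|\le t_l/2\}.$$
Their volumes are $V_l=4a_l2^{-ld}$ and $2^{-d-1}V_l$. Given the signs of earlier levels, two facts hold.

- The signs of $Q$ and its subcubes affect the subgraph of $f$ only inside $S$.
- The core lies below the graph if $\xi_Q=1$, and above it if $\xi_Q=-1$.

We use one sheet, or independent sheets that stay with their blocks in disjoint horizontal layers and share the same amplitude at any common level. In each layer, $\Omega$ is the part below the sheet, and $\theta^*=\mathbf 1_\Omega$. The quantities $\mathrm{MSE}_j$ and $\mathcal E_j$ are computed for each realized $\Omega$, so they are functions of the signs.

**Lemma 5.** *Fix a scheme, a density $j$, a level $l$ and an integer $m\ge1$. Outside a set of sign configurations of probability at most $12e^{-m/16}$, the following holds. If there are at least $m$ blocks at level $l$, and either $nV_l\le1/8$ or $\mathcal E_j\le m/64$, then*
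$$\mathrm{MSE}_j\ge2^{-d-8}\,mV_l .$$

*Proof.* The blocks are determined by the signs of earlier levels. Condition on those signs and select $m$ blocks by a fixed rule. From $\hat\theta$, guess that $\xi_Q=1$ exactly when $\hat\theta>1/2$ on more than half of the core. Each wrong guess contributes at least $|S^0|/8$ to the integrated squared error. It therefore suffices to show that, given all the signs, at least $m/8$ guesses are wrong with probability at least $1/2$.

Suppose that $nV_l\le1/8$. Let $W$ be the event that at least half of the selected blocks contain no sensor. By (1), the selected blocks contain at most $m/8$ sensors on average. Thus $W$ has probability at least $3/4$, given any signs.

Now condition on the positions, the noise, the scheme's randomness, and all signs except those of the empty selected blocks and their subcubes. This fixes the guesses, while the signs of the empty blocks remain independent and fair. By Hoeffding's inequality, the probability that $W$ holds with fewer than $m/8$ wrong guesses is at most $e^{-m/16}$. By Markov's inequality, the conditional probability of this event given the signs is at most $1/4$, outside a set of probability $4e^{-m/16}$. This settles the first case.

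For the second case, condition on the positions and the shared randomness. Messages of at most $m/16$ bits yield at most $2^{m/16+1}$ vectors of guesses. Each vector has fewer than $m/4$ errors with probability at most $e^{-m/8}$. So the probability that the message is this short and yields fewer than $m/4$ errors is at most $2e^{-m/16}$.

Given the signs, this probability is at most $1/4$, outside a set of probability $8e^{-m/16}$. If $\mathcal E_j\le m/64$, the message has at most $m/16$ bits with probability at least $3/4$. This settles the second case. ∎

### 6.7 Lower Bounds for a Lipschitz Boundary

We prove Theorem 3. Adding $2^{-j}$ to $\rho_j$, we may assume that $\rho_j>0$. It is enough to obtain both inequalities with a factor $c$ on the right, since we can then replace $\rho$ by a large multiple of itself.

Put $\tau_j=j+d^{-1}\log_2\rho_j$ and
$$a_l=\sup_{j\ge1}\ \rho_j\max\big\{2^{-|l-j|/2},\ 2^{-|l-\tau_j|/2}\big\}.$$
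Then $\sum_la_l^2\le C\sum_j\rho_j^2$ and $a_l/4\le a_{l+4}\le4a_l$. Also $a_l\ge\rho_l$ and $a_l\ge\rho_12^{-l/2}$.

Discard finitely many initial levels so that (7) holds, and build one sheet starting at height $1/2$. If it is good, it has at least $m_l=2^{lk-1}$ blocks at every level $l$ of the run. Note that $m_lV_l=2a_l2^{-l}$.

**Accuracy.** Let $l=l(j)$ be the first level with $nV_l\le1/8$. For large $j$, minimality gives $nV_l\ge c$. The bound $a_l\ge\rho_12^{-l/2}$ shows that $l(j)$ grows at least linearly in $j$. The exceptional probabilities in Lemma 5 are therefore summable over $j$.

By the Borel–Cantelli lemma, almost every good sheet satisfies, for all large $j$,
$$\mathrm{MSE}_j\ge c\,m_lV_l\ge c\max\{a_l2^{-l},\ 2^{lk}/n\}.$$
If $l\le\tau_j$, then $a_l2^{-l}\ge\rho_j2^{-\tau_j}=\rho_j^{k/d}2^{-j}$. If $l>\tau_j$, then $2^{lk}/n\ge2^{k\tau_j-dj}=\rho_j^{k/d}2^{-j}$. This proves the first inequality.

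**Energy.** Assume that $\rho$ is nonincreasing, so that $\rho_j=o(j^{-1/2})$. Apply Lemma 5 to all pairs $(j,l)$ with $m_l\ge j^{1/8}$. The exceptional probabilities are summable over these pairs. Hence, for almost every good sheet, the conclusion of the lemma holds for all such pairs once $j$ is large.

We may assume that $\mathcal E_j<\infty$. Let $l$ be the first level with $m_l\ge\max(64\mathcal E_j,\ j^{1/8})$. Then $\mathrm{MSE}_j\ge ca_l2^{-l}$. For large $j$ there are three cases.

- If $64\mathcal E_j\ge j^{1/8}$ and $l\le j$, then $\mathcal E_j^{1/k}\ge c2^l$. Hence $\mathrm{MSE}_j\,\mathcal E_j^{1/k}\ge ca_l\ge c\rho_l\ge c\rho_j$.
- If $64\mathcal E_j\ge j^{1/8}$ and $l>j$, then $\mathcal E_j^{1/k}\ge c2^j$. The accuracy bound gives $\mathrm{MSE}_j\,\mathcal E_j^{1/k}\ge c\rho_j^{k/d}\ge c\rho_j$.
- If $64\mathcal E_j<j^{1/8}$, then $2^l\le Cj^{1/8}$. Hence $\mathrm{MSE}_j\ge c\rho_1j^{-3/16}$, which eventually exceeds $\rho_j$. Since $\mathcal E_j\ge1$, the product does too.

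Good sheets have positive probability, so some $f$ has all the required properties. ∎

### 6.8 The Threshold for Rougher Boundaries

We prove part 2 of Theorem 4. For $i\ge2$ put $N_i=\lceil i^q\rceil$. In the layer $2^{-N_i}<y<2^{1-N_i}$, build an independent sheet starting at height $\frac32\,2^{-N_i}$. Use the levels $2N_i\le l\le8N_i$ and the amplitudes $a_l=\sqrt{\eta/l}$.

Since $N_i\ge5$, condition (7) holds, and each sheet and its blocks stay inside their layer. The layers are disjoint. Let $\Omega$ be the union of their parts below the sheets.

At resolution $2^{-l}$, the layers with $N_i>l$ together meet $O(2^{lk})$ cubes. There are at most $l^{1/q}$ other layers. The boundary of $\Omega$ in each of them meets $O(2^{lk})$ cubes, because the sheets are 1-Lipschitz. Thus $L_J=O(J^{1/q})$.

For large $l$, at least $cl^{1/q}$ sheets use level $l$, namely those with $l/8\le N_i\le l/2$. Each is good with probability at least $1/2$, independently of the others. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every large level $l$ has at least
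$$m_l=\lceil c\,l^{1/q}2^{lk}\rceil$$
blocks, for a suitably small $c$.

Let $l=l(j)$ be the first level with $nV_l\le1/8$. For large $j$ we have $nV_l\ge c$, $l\ge j/2$ and $2^{d(j-l)}\le C\sqrt l$. Lemma 5 and the Borel–Cantelli lemma give, almost surely for all large $j$,
$$\mathrm{MSE}_j\ge c\,\frac{m_l}n\ge c\,l^{1/q}\,2^{-k(j-l)}\,2^{-j}\ge c\,l^{1/q-k/(2d)}\,2^{-j}=c\,2^{-j},$$
because $1/q=k/(2d)$. ∎
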